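\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\pref}{\phi_{\mathrm{ref}}}
\newcommand{\pcond}{\phi_{\mathrm{cond}}}
\newcommand{\plog}{\phi_{\mathrm{log}}}

\title{Consistency of Learning-to-Defer with Advice\\by Exponential Tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency bound for reference-conditional
classification, the main guarantee of \citet{advice} for learning-to-defer
with advice. The original proof identifies the optimal surrogate risk and
measures the gap to it in relative entropy. We show instead that a policy
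which beats the decoded one tells us how to lower the surrogate: rescale one
column in the fitted probability table of each of the two competing actions.
The resulting change in loss is explicit on every record, and one expectation
gives the theorem with its original hypotheses and constant. The proof uses
no conditioning on the input, no Bayes policy, and no approximation of
boundary probabilities. Its only analytic input is a bound on one second
derivative.
\end{abstract}

\section{Introduction}

A system that defers to experts is trained on one loss and judged on another.
In learning-to-defer with advice \citep{advice}, it is judged on the cost of
the expert and advice source it selects. It is trained by
\emph{reference-conditional classification}, which uses cross-entropy to fit
the error probability of a reference expert and the error probabilities of
all other actions given the reference's outcome. The main theorem of that
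paper connects the two losses. With $N$ actions, task losses in $[0,B]$, and
reference weight $\alpha$, a surrogate excess of $\varepsilon$ implies a
decision excess of at most $B\sqrt{\max\{N,2/\alpha\}\,\varepsilon}$.

The original proof compares the fitted model with the true conditional law of
auxiliary binary outcomes. That law must first be constructed, and its
conditional rates can be undefined or out of reach of finite logits. After
handling these cases, the proof passes from surrogate excess to decision
excess through the chain rule for relative entropy, data processing, and the
inequalities of Pinsker, Cauchy--Schwarz, and Jensen.

We never compute the surrogate optimum. To bound the surrogate excess from
below, it suffices to exhibit better logits, and a competing policy provides
them. Wherever the two policies disagree, we raise the predicted loss of the
decoded action and lower that of the competitor's action.

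\medskip\noindent\textbf{Contributions.}
\textbf{(i)} We give an update of the logits whose effect on an action's
joint cross-entropy does not depend on the reference's loss
(Lemma~\ref{lem:tilt}).
\textbf{(ii)} We derive the full consistency bound by adding two instances of
this update and taking an expectation (Theorem~\ref{thm:main}).
Neither proof relies on a cited result.

\section{Related Work}

Consistency bounds are usually proved by comparing conditional risks at each
input and then integrating \citep{zhang,bartlett,steinwart}.
\citet[Appendix~D.2]{advice} follow this route, and theirs is the only earlier
proof of Theorem~\ref{thm:main} that we know. We keep three of their
ingredients: the fitted joint table of the reference and an action, the
comparison of just two actions at each input, and the final weighting that
counts the reference twice.

Turning a predictor's errors into an update that lowers its loss is a familiar
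idea in calibration \citep{hebert}. The closest argument to ours is that of
\citet{blasiok}, who bound squared calibration error by the loss reduction
available from post-processing, including updates of a logit.
\citet{zhao} and \citet{gopalan} control decision regret by testing
predictions against the decoded policy and a competitor. We apply these ideas
to a surrogate in which all predictions share one reference logit.

Exponential tilting is classical. Our scalar estimate is the Bernoulli case of
Hoeffding's lemma \citep{hoeffding}, which is dual to Pinsker's inequality
\citep[Chapter~4]{blm}. The constants in the two proofs therefore have the
same origin. The simplification comes from applying the estimate to the fitted
table, record by record, so that the true conditional law is never needed.

\section{Preliminaries}

We use the setting of \citet{advice}. A random record $(X,A,Y)$ consists of an
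input, the contents of $K$ advice sources, and a label. An \emph{action}
$i=(j,k)$ pairs one of $J$ fixed experts with a source $k\in\{0,\ldots,K\}$,
where $k=0$ means no advice. We index the actions by $[N]$, with $N=J(K+1)$,
and fix a no-advice action $i_0$ as the reference.

\medskip\noindent\textbf{Costs and policies.}
Action $i=(j,k)$ has a measurable task loss $D_i(X,A,Y)\in[0,B]$ and a fixed
fee $f_i=\beta_j+\gamma_k$, the sum of an expert fee and a source fee. Put
$d_i=D_i/B$, so that its cost is $c_i=Bd_i+f_i$. A policy is a measurable map
$\pi:\mathcal X\to[N]$. Its decision risk is
$\mathcal E_\ell(\pi)=\mathbb E[c_{\pi(X)}]$, and $\mathcal E_\ell^\star$ is
the infimum over policies.

\medskip\noindent\textbf{Logits and decoding.}
A model $(g,h)$ consists of measurable real-valued functions of the input: a
reference logit $g$ and a pair $h_i=(h_{i,0},h_{i,1})$ for each $i\neq i_0$.
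With $\sigma(z)=1/(1+e^{-z})$, set $\widehat p=\sigma(g)$,
$\widehat a_i=\sigma(h_{i,0})$, and $\widehat b_i=\sigma(h_{i,1})$. The
predicted normalized losses and the decoded policy are
\begin{equation}\label{eq:decoder}
 \widehat v_{i_0}=\widehat p,\qquad
 \widehat v_i=(1-\widehat p)\widehat a_i+\widehat p\,\widehat b_i
 \quad(i\neq i_0),\qquad
 \widehat\pi(x)\in\argmin_{i\in[N]}\{B\widehat v_i(x)+f_i\},
\end{equation}
with any measurable rule for ties.

\medskip\noindent\textbf{Surrogate training.}
For $i\neq i_0$, the training target is the nonnegative table
\begin{equation}\label{eq:target}
 (t^i_{uw})_{u,w\in\{0,1\}}=
 \begin{pmatrix}
  1-\max(d_{i_0},d_i)&(d_i-d_{i_0})_+\\
  (d_{i_0}-d_i)_+&\min(d_{i_0},d_i)
 \end{pmatrix}.
\end{equation}
Its rows sum to $1-d_{i_0}$ and $d_{i_0}$, and its columns sum to $1-d_i$ and
$d_i$. Binary cross-entropy is
\[
 \plog(z,t)=\log(1+e^z)-tz=-t\log\sigma(z)-(1-t)\log(1-\sigma(z)).
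\]

\begin{definition}[Reference-conditional surrogate]
Let $\pref(g)=\plog(g,d_{i_0})$ and, for $i\neq i_0$, let
$\phi_i(h_i)=\sum_{u,w}t^i_{uw}\plog(h_{i,u},w)$. For $\alpha>0$, the
surrogate is
\[
 \Phi(g,h)=\alpha\,\pref(g)+\frac1N\,\pcond(h),
 \qquad \pcond(h)=\sum_{i\neq i_0}\phi_i(h_i).
\]
\end{definition}

All these terms are nonnegative. The reference has no conditional logits, so
we take $h_{i_0}$ to be empty and $\phi_{i_0}=0$. Write
$\mathcal E_\Phi(g,h)=\mathbb E[\Phi(g,h)]$, and let $\mathcal E_\Phi^\star$
be its infimum over all models.

\section{Consistency by Tilting}

\subsection{Tilting one action}

The logits $(g,h_i)$ describe a joint table whose rows record the reference's
error and whose columns record the action's error. For example, take
$\widehat p=0.5$, $\widehat a_i=0.2$, and $\widehat b_i=0.8$. Multiplying the
second column by $1.5$ and renormalizing gives
\[
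 \begin{pmatrix}0.40&0.10\\0.10&0.40\end{pmatrix}
 \longmapsto
 \begin{pmatrix}0.32&0.12\\0.08&0.48\end{pmatrix}.
\]
The log loss falls by $\log1.2$ if the action errs and rises by $\log1.25$ if
it does not. The reference's outcome has no effect on either change. With a
general multiplier $e^s$, we call this a \emph{tilt by $s$}.

\begin{lemma}[Loss after a tilt]\label{lem:tilt}
For each action $i$ and each $s\in\mathbb R$, there is a continuous map
$(g,h_i)\mapsto(g',h_i')$ of real logit values such that, for all values of
the task losses,
\begin{equation}\label{eq:tilt}
 \pref(g')+\phi_i(h_i')
 \leq\pref(g)+\phi_i(h_i)-s(d_i-\widehat v_i)+\frac{s^2}{8}.
\end{equation}
Here $\widehat v_i$ is computed from the original logits.
\end{lemma}

Appendix~\ref{app:tilt} gives the proof. The map does not look at the losses,
so tilted logits are still functions of the input alone.

\subsection{Guarantees}

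The following is the consistency theorem of
\citet[Section~4.3.4]{advice}.

\begin{theorem}[Consistency bound]\label{thm:main}
Fix $N\geq2$, $\alpha>0$, $B>0$, and nonnegative fees, and suppose all task
losses lie in $[0,B]$. For any model $(g,h)$ with
$\mathcal E_\Phi(g,h)<\infty$,
\begin{equation}\label{eq:main}
 \mathcal E_\ell(\widehat\pi)-\mathcal E_\ell^\star
 \leq B\sqrt{\max\{N,2/\alpha\}
 \bigl(\mathcal E_\Phi(g,h)-\mathcal E_\Phi^\star\bigr)}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} gives the proof. Suppose a policy improves on
$\widehat\pi$ by $BR$. We tilt the decoded action by $s$ and the competing
action by $-s$. Together the two tilts gain at least $sR-s^2/4$ in
expectation, which equals $R^2$ at $s=2R$. They change different conditional
logits but both change the reference logit. Their gain is therefore at most
the conditional excess plus twice the reference excess, which explains the
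coefficient $\max\{N,2/\alpha\}$.

Table~\ref{tab:steps} lists the steps of the original proof that this argument
removes or replaces.

\begin{table}[ht]
\centering\small
\caption{Comparison with the proof of \citet[Appendix~D.2]{advice}.}
\label{tab:steps}
\begin{tabular}{@{}ll@{}}
\toprule
Original proof & This proof\\
\midrule
Auxiliary binary outcomes and their conditional rates & Not needed\\
Surrogate excess as an expected relative entropy & Not needed\\
Approximation of boundary rates by finite logits & Not needed\\
Chain rule, data processing, and Pinsker & One rescaling and a Taylor bound\\
Conditional costs and a Bayes action & Any competing policy\\
Cauchy--Schwarz and Jensen & The choice $s=2R$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The consistency bound for reference-conditional classification follows from
one inequality that holds on every record. A better policy indicates which
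fitted tables to tilt, and the surrogate excess limits how much the tilts can
gain. This yields the original bound for every reference weight and all
bounded task losses, without describing either population optimum.

\appendix
\section{Tilting and the Consistency Bound}

\subsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

\begin{proof}
Put $\Lambda(s)=\log(1-\widehat v_i+\widehat v_ie^s)$. Since $\Lambda(0)=0$,
$\Lambda'(0)=\widehat v_i$, and $\Lambda''=\Lambda'(1-\Lambda')\leq1/4$,
Taylor's theorem gives $\Lambda(s)\leq s\widehat v_i+s^2/8$. It therefore
suffices to change $\pref+\phi_i$ by exactly $\Lambda(s)-sd_i$. For $i=i_0$,
the choice $g'=g+s$ does this, by the definition of $\plog$.

For $i\neq i_0$, the row sums of $t^i$ give
\[
 \pref(g)+\phi_i(h_i)=-\sum_{u,w}t^i_{uw}\log Q_{uw},
 \qquad
 Q=\begin{pmatrix}
  (1-\widehat p)(1-\widehat a_i)&(1-\widehat p)\,\widehat a_i\\
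  \widehat p\,(1-\widehat b_i)&\widehat p\,\widehat b_i
 \end{pmatrix}.
\]
Column $w=1$ of $Q$ sums to $\widehat v_i$, so
$Q'_{uw}=Q_{uw}\,e^{sw-\Lambda(s)}$ is again a positive table with total mass
one. It is the table of the finite logits
\[
 g'=\log\frac{Q'_{10}+Q'_{11}}{Q'_{00}+Q'_{01}},
 \qquad h'_{i,u}=\log\frac{Q'_{u1}}{Q'_{u0}},
\]
which depend continuously on $(g,h_i)$. By the column sums of $t^i$, replacing
$Q$ with $Q'$ changes the loss by
$\sum_{u,w}t^i_{uw}(\Lambda(s)-sw)=\Lambda(s)-sd_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix a policy $\pi$ and put
$R=(\mathcal E_\ell(\widehat\pi)-\mathcal E_\ell(\pi))/B$. It suffices to
bound $BR$ by the right side of~\eqref{eq:main}, so assume $R>0$ and set
$s=2R$.

\medskip\noindent\textbf{Tilting the two selected actions.}
Consider an input $x$ at which $i=\widehat\pi(x)$ and $m=\pi(x)$ differ. The
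decoder~\eqref{eq:decoder} ensures
$f_i-f_m\leq B(\widehat v_m-\widehat v_i)$, and hence
\[
 (d_i-\widehat v_i)-(d_m-\widehat v_m)\geq(c_i-c_m)/B.
\]
Apply Lemma~\ref{lem:tilt} to $(g,h_i)$ with $s$, obtaining $(g^+,h_i')$, and
to $(g,h_m)$ with $-s$, obtaining $(g^-,h_m')$. Let $h'$ agree with $h$ on all
other actions. Adding the two instances of~\eqref{eq:tilt} and the unchanged
terms gives
\begin{equation}\label{eq:record}
 \pref(g^+)+\pref(g^-)+\pcond(h')
 \leq2\pref(g)+\pcond(h)
 -s\,\frac{c_{\widehat\pi(x)}-c_{\pi(x)}}{B}+\frac{s^2}{4}.
\end{equation}
Where the policies agree, set $g^\pm=g$ and $h'=h$, so that~\eqref{eq:record}
holds there too. The new logits are measurable, because they are continuous
functions of $(g,h)$ on each of the finitely many sets
$\{\widehat\pi=i,\ \pi=m\}$.

\medskip\noindent\textbf{Taking expectations.}
Let $\Delta_{\rm ref}$ and $\Delta_{\rm cond}$ be the amounts by which
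$\mathbb E[\pref(g)]$ and $\mathbb E[\pcond(h)]$ exceed their infima over
measurable logits. Both are finite and nonnegative. Since $g$ and $h$ can be
chosen separately,
$\mathcal E_\Phi(g,h)-\mathcal E_\Phi^\star
=\alpha\Delta_{\rm ref}+\Delta_{\rm cond}/N$.
The right side of~\eqref{eq:record} is integrable, and each term on its left
has expectation at least the corresponding infimum. Therefore
\[
 R^2=sR-\frac{s^2}{4}
 \leq2\Delta_{\rm ref}+\Delta_{\rm cond}
 \leq\max\{N,2/\alpha\}
 \bigl(\mathcal E_\Phi(g,h)-\mathcal E_\Phi^\star\bigr).\qedhere
\]
\end{proof}

\end{document}
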